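# Exceptional Step Sizes for Subgradient Splitting in Fractional Programming with Fixed-Point Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-point subgradient splitting method of Prangprakhon and Nimana, which minimizes a convex-over-concave ratio on the fixed-point set of an operator $T$. We determine which small constant step sizes can fail to give convergent iterates. We assume that $T$ has bounded range and that the data are twice continuously differentiable and satisfy a second-order condition, which holds for a strongly convex numerator.

If $T$ is built by composing and averaging projections onto convex sets with a common point, no small step size fails. If it is built from proximal maps, the small step sizes that fail form a set of finite logarithmic measure. Conversely, for any measurable set of finite logarithmic measure, all its sufficiently small elements fail for some proximal map in the plane. If $T$ is only firmly nonexpansive, all small step sizes can fail.

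For step sizes $(n+1)^{-\alpha}$ with $1/2<\alpha<1$, the known rate for the best objective value extends to the last iterate in the projection case. For a proximal map, the last-iterate gap can decay arbitrarily slowly. Without the second-order condition, every constant step size can fail for two projections in $\mathbb R^3$.

## 1 Introduction

Cost per unit of output and risk per unit of return are ratios, and their minimization is the subject of fractional programming. The feasible set is often hard to project onto, although it is the fixed-point set of an operator that is cheap to evaluate. This leads to the problem

$$
\text{minimize}\quad \theta(x):=\frac{f(x)}{g(x)}\qquad\text{subject to}\quad x\in\operatorname{Fix}T. \tag{P}
$$

For this problem, Prangprakhon and Nimana [1] introduced the *fixed-point subgradient splitting method* (FSSM). With differentiable data it reads

$$
x^{n+1}=T\big(x^n-\eta_nV(x^n)\big),\qquad V:=\nabla f-\theta\nabla g .
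$$

We ask whether the iterates converge when the step size is a small constant, and whether the objective bounds of [1] hold for the last iterate. A constant-step subgradient method already oscillates on $|x|$, so we work with smooth data and assume the following.

- **(A1)** $T:\mathbb R^k\to\mathbb R^k$ is $\rho$-firmly nonexpansive for some $\rho>0$, and its image lies in a compact convex set $X$.
- **(A2)** On an open convex set containing $X$, the functions $f$ and $-g$ are convex and $C^2$. On $X$ we have $f\ge0$ and $g>0$.
- **(A3)** At a solution $x^*$, with $\theta^*:=\theta(x^*)$, the matrix $\nabla^2f(x^*)-\theta^*\nabla^2g(x^*)$ is positive definite on $V(x^*)^\perp$.

A solution exists by Brouwer's theorem and compactness. Condition (A3) holds whenever $f$ is strongly convex.

### 1.1 Splitting Methods for Fractional Programming

Dinkelbach's algorithm [2] solves a parametric subproblem at every iteration. Boţ and Csetnek [3] replaced it by separate steps on the numerator and the denominator. The FSSM combines such steps with one evaluation of $T$.

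Write $\theta_n:=\theta(x^n)$ and $B:=\sup_n\|V(x^n)\|^2$. For a constant step size $\eta$, [1, Theorem 6(i)] gives

$$
\min_{n\le K}\theta_n-\theta^*\le\frac{\|x^1-x^*\|^2}{2g(x^*)\eta K}+\frac{\eta B}{2g(x^*)}. \tag{1}
$$

For $\eta_n=(n+1)^{-\alpha}$ with $1/2<\alpha<1$, [1, Theorem 6(iii)] gives

$$
\min_{n\le K}\theta_n-\theta^*\le O\big(K^{-(1-\alpha)}\big). \tag{2}
$$

The theorems of [1] on the iterates require diminishing step sizes. Its experiments favor constant ones and monitor $\|x^{n+1}-x^n\|$, a quantity that (1) does not control. Moreover, the best value in (1) and (2) may come from an early infeasible iterate. The later work of Arunrat and Nimana [4] on bilevel fractional programs also states its rates for the best value.

### 1.2 The Convex Case and Related Work

When $g$ is constant, the FSSM is a form of Yamada's hybrid steepest descent method [5]. If $f$ is also strongly convex, the iteration map is a contraction for every small $\eta$ and every nonexpansive $T$. For a ratio, $V$ is only pseudomonotone, and this argument fails. We show that the outcome then depends on how $T$ is built.

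Counterexamples to convergence are known for several methods of smooth convex optimization [6] and for a variable-smoothing method in fractional programming [7]. Zhang et al. [8] proved that zero-respecting first-order methods admit no finite-time guarantee on the absolute objective error in simple bilevel optimization. We instead bound from below the signed gap in (2), which does have a last-iterate rate in the smooth strongly convex case. We know of no earlier description of the constant step sizes for which the FSSM converges.

We borrow several ideas:

- Exponential convexification of a function is classical [9].
- Lemma 2.2(i) is a variant of angle-boundedness [10].
- Selecting parameters at which a monotone function varies slowly is Struwe's monotonicity trick [11], and it also underlies Borel's growth lemma [12].
- Corollary 3.7 uses the path-tracking argument of iterative regularization [13].

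### 1.3 Contributions of the Paper

An operator is of *proximal type* if it is obtained from finitely many proximal maps by compositions and convex combinations. It is of *projection type* if these maps are projections onto closed convex sets with a common point. A constant step size *fails* if some FSSM sequence with that step size does not converge. Items 1–4 below are under (A1)–(A3).

1. **Projection type.** Every sufficiently small constant step size gives linear convergence to a point that depends on the step size (Theorem 3.4).

2. **Proximal type.** The small step sizes that fail form a set $E$ with $\int_E d\eta/\eta<\infty$ (Theorem 3.6). No further restriction is possible: any measurable set with this property is, near zero, contained in the failing set of a single proximal map (Theorem 4.1). We obtain an equally sharp description under a Hölder error bound.

3. **Firmly nonexpansive operators.** For one semialgebraic firmly nonexpansive operator, every small step size fails from every starting point in $X$ but one (Theorem 4.3).

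4. **The last iterate.** For projection type, (2) and the limiting form of (1) hold for the last iterate (Corollary 3.7). For a general proximal map, neither has a last-iterate version at any rate (Theorem 4.2).

5. **The second-order condition.** Without (A3), every $\eta>0$ can fail for a ratio of affine functions and two projections (Theorem 4.4).

The counterexamples in items 2–4 all use one objective on the plane, a strongly convex quadratic divided by an affine function.

### 1.4 Organization

Section 2 collects notation and two general lemmas. Section 3 proves the convergence results, and Section 4 constructs the counterexamples. Section 5 states what remains open.

## 2 Preliminaries

For a nonexpansive operator $T$ on $\mathbb R^k$, put

$$
R:=\mathrm{Id}-T,\qquad D(y,y'):=\|y-y'\|^2-\|Ty-Ty'\|^2 .
$$

The operator is *$\rho$-firmly nonexpansive* if $D(y,y')\ge\rho\|Ry-Ry'\|^2$ for all $y,y'$, and *firmly nonexpansive* if this holds with $\rho=1$. A *proximal map* is an operator $\operatorname{prox}_\phi=(\mathrm{Id}+\partial\phi)^{-1}$ with $\phi$ proper, lower semicontinuous and convex.

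We say that $T$ has an *error bound with exponent* $\gamma\in(0,1]$ if $\operatorname{dist}(x,\operatorname{Fix}T)\le C\|Tx-x\|^\gamma$ on $X$ for some $C$. The *logarithmic measure* $\ell(E)$ of $E\subset(0,\infty)$ is the Lebesgue outer measure of $\{\ln\eta:\eta\in E\}$. For measurable $E$ it equals $\int_Ed\eta/\eta$.

We use the following known facts.

**Proposition 2.1.**

1. [14] A nonexpansive operator on $\mathbb R^k$ that is the gradient of a convex function is a proximal map.
2. [15] If $S$ is nonexpansive on $\mathbb R^k$, the pairs $\big(\frac{y+Sy}2,\frac{y-Sy}2\big)$ form the graph of a maximally monotone operator. If $A$ is maximally monotone and its domain meets the interior of a closed convex set $X$, then $A+N_X$ is maximally monotone, where $N_X$ is the normal cone. The resolvent of a maximally monotone operator is firmly nonexpansive and defined everywhere.
3. [16] A semialgebraic nonexpansive map from a subset of $\mathbb R^k$ to $\mathbb R^k$ has a semialgebraic nonexpansive extension to $\mathbb R^k$.
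4. [17, 18] A real function on a half-line $(-\infty,s_0)$ that is definable in the real exponential field is $C^1$ near $-\infty$, and its derivative has a limit in $[-\infty,\infty]$ there.
5. [19] If a symmetric matrix $Q$ is positive definite on $v^\perp$, then $Q+\kappa vv^\top$ is positive definite for large $\kappa$.

The next lemma contains all that we need about the structure of $T$.

**Lemma 2.2.** *Let $T$ be of proximal type. Then $T$ is $\rho$-firmly nonexpansive for some $\rho>0$, and there is $c>0$ such that the following hold for all $y,\bar y,y'\in\mathbb R^k$.*

*(i) $\langle Ry'-R\bar y,\,y-\bar y\rangle\le c\,D(y',\bar y)+c\,D(y,\bar y)$.*

*(ii) If $T$ is of projection type and $z^*\in\operatorname{Fix}T$, then*

$$
|\langle R\bar y,\,y-\bar y\rangle|\le c\,D(y,\bar y)+c\sqrt{D(\bar y,z^*)\,D(y,\bar y)}.
$$

**Proof.** Let $T$ be built from $\operatorname{prox}_{\phi_1},\dots,\operatorname{prox}_{\phi_m}$, listed with repetitions. In the evaluation of $Ty$, let $z_i=z_i(y)$ be the output of the $i$th map, and let $s_i=s_i(y)$ be its input minus its output. Then $s_i\in\partial\phi_i(z_i)$. Bars and primes denote values at $\bar y$ and $y'$.

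We claim that each $\mathrm{Id}-z_i$ is a fixed linear combination of $s_1,\dots,s_m$, and that there are weights $\omega_i>0$ with

$$
R=\sum_i\omega_is_i,\qquad D(y,\bar y)\ge\sum_i\omega_i\Big(\|s_i-\bar s_i\|^2+2\langle s_i-\bar s_i,z_i-\bar z_i\rangle\Big). \tag{3}
$$

For one proximal map, this holds with equality. It passes to $T_2T_1$, because $R=R_1+R_2T_1$ and $D(y,\bar y)=D_1(y,\bar y)+D_2(T_1y,T_1\bar y)$. It passes to $\omega T_1+(1-\omega)T_2$, because $D\ge\omega D_1+(1-\omega)D_2$. The claim follows by induction.

The inner products in (3) are nonnegative. Hence, for some constant $C$,

$$
\|s_i-\bar s_i\|+\|(y-\bar y)-(z_i-\bar z_i)\|\le C\sqrt{D(y,\bar y)}. \tag{4}
$$

In particular, $T$ is $\rho$-firmly nonexpansive for some $\rho>0$.

(i) Adding three subgradient inequalities gives

$$
\langle s_i',z_i-z_i'\rangle+\langle s_i,\bar z_i-z_i\rangle+\langle\bar s_i,z_i'-\bar z_i\rangle\le0 ,
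$$

which is equivalent to

$$
\langle s_i'-\bar s_i,z_i-\bar z_i\rangle\le\langle s_i'-\bar s_i,z_i'-\bar z_i\rangle+\langle s_i-\bar s_i,z_i-\bar z_i\rangle .
$$

By (4), replacing $z_i-\bar z_i$ by $y-\bar y$ on the left costs at most $C^2\sqrt{D(y',\bar y)D(y,\bar y)}$. Multiply by $\omega_i$, sum over $i$, and use (3).

(ii) A common point $z^0$ of the sets satisfies $Tz^0=z^0$ and $s_i(z^0)=0$. Since $D(z^*,z^0)=0$, (4) gives $s_i(z^*)=0$. Thus $\|\bar s_i\|\le C\sqrt{D(\bar y,z^*)}$.

Here $s_i$ and $\bar s_i$ are normal vectors, so $\langle\bar s_i,z_i-\bar z_i\rangle\le0\le\langle s_i,z_i-\bar z_i\rangle$. Therefore

$$
|\langle\bar s_i,y-\bar y\rangle|\le\langle s_i-\bar s_i,z_i-\bar z_i\rangle+C^2\sqrt{D(\bar y,z^*)D(y,\bar y)}.
$$

Summing with the weights $\omega_i$ proves (ii). ∎

**Lemma 2.3.** *Let $F$ be a continuous self-map of a compact set $X\subset\mathbb R^k$ with exactly one fixed point $p$. Suppose that $F^{-1}(p)=\{p\}$ and that, in some norm, $\|Fx-p\|_*\ge\|x-p\|_*$ for $x\in X$ near $p$. Then every orbit with $x^1\ne p$ satisfies $\inf_n\|x^{n+1}-x^n\|>0$.*

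**Proof.** Let $U$ be a relatively open neighborhood of $p$ on which the inequality holds. The compact set $F(X\setminus U)$ misses $p$, so its $\|\cdot\|_*$-distance from $p$ is at least some $\varepsilon>0$. By induction, $\|x^n-p\|_*\ge\min\{\varepsilon,\|x^1-p\|_*\}$ for all $n$. The orbit therefore stays in a compact set on which $\|Fx-x\|$ has a positive minimum. ∎

## 3 Convergence of the Fixed-Point Subgradient Splitting Method

Throughout this section, (A1)–(A3) hold. The method takes the following form.

> **Algorithm 1** (FSSM [1], differentiable data).
>
> **Initialization.** Choose $x^1\in X$ and step sizes $\eta_n>0$.
>
> **Step 1.** Set $\theta_n=f(x^n)/g(x^n)$.
>
> **Step 2.** Set $x^{n+1}=F_{\eta_n}x^n$, where $F_\eta x:=T(x-\eta V(x))$, and repeat.

Each $F_\eta$ maps $X$ continuously into itself and so has a fixed point. We write $X_\delta:=\{x\in X:\|x-x^*\|\le\delta\}$. The letter $C$ denotes constants that depend only on $f,g,T$ and $X$.

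### 3.1 General Estimates

We first show that, near $x^*$, the field $V$ is a positive multiple of the gradient of a strongly convex function.

**Lemma 3.1.** *There are $\kappa,\delta_0,\sigma_0,\sigma,\beta>0$ such that $\Theta:=e^{\kappa\theta}/\kappa$ is $\sigma_0$-strongly convex on $X_{\delta_0}$ and*

$$
\langle V(x)-V(p),x-p\rangle\ge2\sigma\|x-p\|^2-\beta\langle V(p),x-p\rangle^2\qquad(x,p\in X_{\delta_0}). \tag{5}
$$

**Proof.** We have $\nabla\theta=V/g$ and

$$
g\nabla^2\theta=\nabla^2f-\theta\nabla^2g-\nabla g\nabla\theta^\top-\nabla\theta\nabla g^\top .
$$

By (A3) and Proposition 2.1(5), the matrix $\nabla^2\Theta=e^{\kappa\theta}(\nabla^2\theta+\kappa\nabla\theta\nabla\theta^\top)$ is positive definite at $x^*$ for large $\kappa$. It remains so on a closed ball around $x^*$.

Put $a:=e^{\kappa\theta}/g$ and $W:=\nabla\Theta=aV$. Then

$$
V(x)-V(p)=\frac{W(x)-W(p)}{a(x)}+\Big(\frac{a(p)}{a(x)}-1\Big)V(p).
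$$

Since $a$ is positive and Lipschitz on $X$, the left side of (5) is at least

$$
\frac{\sigma_0}{\max_Xa}\|x-p\|^2-C\|x-p\|\,|\langle V(p),x-p\rangle| .
$$

Young's inequality gives (5). ∎

We keep the notation $a$ and $W$. Fix $G>0$ and $L\ge2\sigma$ such that $V$ and $W$ are bounded by $G$ and $L$-Lipschitz on $X$.

Convexity of $f-\theta(x)g$ gives $\langle V(x),x^*-x\rangle\le g(x^*)(\theta^*-\theta(x))$. With $y=x-\eta V(x)$, we obtain the estimate of [1, Lemma 5] in the form

$$
\|F_\eta x-x^*\|^2\le\|x-x^*\|^2-2\eta g(x^*)\big(\theta(x)-\theta^*\big)+\eta^2\|V(x)\|^2-\rho\|Ry\|^2 . \tag{6}
$$

**Lemma 3.2.** *The solution $x^*$ is unique. For every $\delta>0$ there is $\bar\eta(\delta)>0$ with the following property: if $\sum\eta_n=\infty$ and $\eta_n\le\bar\eta(\delta)$ for large $n$, then $x^n\in X_\delta$ for large $n$. In particular, the fixed points of $F_\eta$ lie in $X_\delta$ when $\eta\le\bar\eta(\delta)$.*

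**Proof.** Suppose that $z\ne x^*$ is another solution. The convex function $f-\theta^*g$ is nonnegative on the convex set $\operatorname{Fix}T$, so it vanishes on $[x^*,z]$. Its first two derivatives at $x^*$ in the direction $z-x^*$ are then zero, contrary to (A3).

By compactness, there is thus $\varepsilon>0$ such that $\max\{\theta(x)-\theta^*,\|Rx\|\}\ge\varepsilon$ whenever $x\in X$ and $\|x-x^*\|\ge\delta/2$. Also $\|Ry\|\ge\|Rx\|-2\eta G$. For these $x$ and small $\eta$, (6) gives

$$
\|F_\eta x-x^*\|^2\le\|x-x^*\|^2-\eta g(x^*)\varepsilon .
$$

For every $x\in X$ we have $\|F_\eta x-x^*\|\le\|x-x^*\|+\eta G$. If also $\bar\eta(\delta)G\le\delta/2$, the sequence enters $X_{\delta/2}$ and then stays in $X_\delta$. ∎

We call $\eta$ *$\delta$-stable* if $\eta\le\min\{\bar\eta(\delta),\sigma/L^2\}$ and $F_\eta$ has a fixed point $p_\eta$ with

$$
\|F_\eta x-p_\eta\|\le(1-\sigma\eta)\|x-p_\eta\|\qquad(x\in X_\delta). \tag{7}
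$$

By Lemma 3.2, every FSSM sequence with such a constant step size converges linearly to $p_\eta$.

For a fixed point $p$ of $F_\eta$ and a point $x\in X$, we use the abbreviations

$$
u:=x-p,\quad v:=V(p),\quad\zeta:=\langle v,u\rangle,\quad y:=x-\eta V(x),\quad\bar y:=p-\eta v,\quad D:=D(y,\bar y).
$$

They satisfy

$$
R\bar y=-\eta v,\qquad\|y-\bar y-u\|\le\eta L\|u\|,\qquad|\zeta|\le G\|u\|. \tag{8}
$$

By (5), the only obstacle to contraction is the component of $u$ along $v$. The next lemma says how strongly $T$ must damp it.

**Lemma 3.3.** *Let $\delta\le\delta_0$ and $\eta\le\min\{\bar\eta(\delta),\sigma/L^2\}$. If some fixed point $p$ of $F_\eta$ satisfies*

$$
2\beta\eta\zeta^2\le\sigma\eta\|u\|^2+D\qquad\text{for all }x\in X_\delta, \tag{9}
$$

*then $\eta$ is $\delta$-stable.*

**Proof.** By (5) and (9),

$$
\|F_\eta x-p\|^2=\|y-\bar y\|^2-D\le(1-4\sigma\eta+\eta^2L^2)\|u\|^2+2\beta\eta\zeta^2-D\le(1-2\sigma\eta)\|u\|^2 .
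$$

Taking square roots gives (7). ∎

### 3.2 Operators of Projection Type

**Theorem 3.4.** *Assume (A1)–(A3), and let $T$ be of projection type. There are $\delta,\eta_0>0$ such that every $\eta\in(0,\eta_0)$ is $\delta$-stable. In particular, the FSSM converges linearly for each such constant step size.*

**Proof.** Let $\delta\le\min\{\delta_0,1\}$ and $\eta\le\min\{\bar\eta(\delta),\sigma/L^2,\delta/G\}$. Let $p$ be a fixed point of $F_\eta$, and let $x\in X_\delta$. Since $p\in X_\delta$,

$$
D(\bar y,x^*)=\|\bar y-x^*\|^2-\|p-x^*\|^2\le3G\delta\eta .
$$

Lemma 2.2(ii) and (8) give

$$
\eta|\zeta|\le cD+c\sqrt{3G\delta\eta D}+\eta^2GL\|u\| .
$$

Multiplying by $|\zeta|\le G\|u\|\le2G\delta$, we obtain

$$
\eta\zeta^2\le2cG\delta D+cG\sqrt{3G\delta}\,\sqrt{\eta\|u\|^2D}+\eta^2G^2L\|u\|^2\le C\sqrt\delta\,\big(\eta\|u\|^2+D\big).
$$

For small $\delta$ this implies (9). ∎

### 3.3 Operators of Proximal Type

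Lemma 2.2(ii) is not available for general proximal maps. We instead compare the fixed points for neighboring step sizes. The following lemma needs only (A1)–(A3).

**Lemma 3.5.** *There is $\mu_0>0$ such that, for $0<\mu\le\mu_0$, the equation $p=T(p-\mu W(p))$ has exactly one solution $p(\mu)\in X$. Put*

$$
y(\mu):=p(\mu)-\mu W(p(\mu)),\qquad M(\mu):=\Theta(x^*)-\Theta(p(\mu))+G^2\mu .
$$

*Then $M$ is nondecreasing, $M(0+)=0$, and for $\mu,\mu'\in(0,\mu_0]$,*

$$
D\big(y(\mu),y(\mu')\big)+\frac{\sigma_0}2(\mu+\mu')\|p(\mu)-p(\mu')\|^2\le2(\mu'-\mu)\big(M(\mu')-M(\mu)\big). \tag{10}
$$

*If $\eta\le\mu_0\min_Xa$, every fixed point $p$ of $F_\eta$ equals $p(\mu)$ for $\mu=\eta/a(p)$.*

**Proof.** Choose $\mu_0$ with $\mu_0\max_Xa\le\bar\eta(\delta_0)$ and $4\mu_0L^2\le\sigma_0$. A solution $p$ exists by Brouwer's theorem. It is a fixed point of $F_{\mu a(p)}$. By Lemma 3.2, it lies in $X_{\delta_0}$ and tends to $x^*$ as $\mu\to0$.

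Let $p,p'$ be solutions for $\mu,\mu'$, and put $y=p-\mu W(p)$ and $y'=p'-\mu'W(p')$. Then

$$
D(y,y')=2\mu\langle W(p),p'-p\rangle+2\mu'\langle W(p'),p-p'\rangle+\|\mu W(p)-\mu'W(p')\|^2 .
$$

By strong convexity, the first two terms sum to at most

$$
2(\mu'-\mu)\big(\Theta(p)-\Theta(p')\big)-\sigma_0(\mu+\mu')\|p-p'\|^2 .
$$

The last term is at most $2\mu^2L^2\|p-p'\|^2+2G^2(\mu'-\mu)^2$. For $\mu=\mu'$ these bounds give uniqueness, and in general they give (10). The left side of (10) is nonnegative, so $M$ is nondecreasing. The final assertion follows from $W=aV$. ∎

**Theorem 3.6.** *Assume (A1)–(A3), and let $T$ be of proximal type. There are $\delta,\eta_0>0$ such that the set $E$ of step sizes in $(0,\eta_0)$ that are not $\delta$-stable has the following properties.*

*(i) $\ell(E)<\infty$.*

*(ii) If $T$ has an error bound with exponent $\gamma$, then $\ell(E\cap(0,t))=O(t^\gamma)$ as $t\to0$.*

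*(iii) If $f$, $g$ and $T$ are semialgebraic, then $\eta_0$ can be chosen so that $E$ is empty.*

**Proof.** Let $\varepsilon\in(0,1)$, to be fixed below. Call $\mu\le\mu_0/2$ *regular* if

$$
|M(\mu')-M(\mu)|\le\varepsilon|\ln\mu'-\ln\mu|\qquad\text{for all }\mu'\in[\mu/2,2\mu].
$$

**Step 1: regular parameters give stable step sizes.** Fix $\delta\le\delta_0$ with $8c\beta G\delta\le1$. Let $\eta$ be small, and suppose that $F_\eta$ has a fixed point $p$ for which $\mu=\eta/a(p)$ is regular. Then $p=p(\mu)$ and $\bar y=y(\mu)$.

For $|r|\le1/2$, put $\mu'=(1+r)\mu$, $p'=p(\mu')$ and $y'=y(\mu')$. Since $|\ln(1+r)|\le2|r|$, (10) gives

$$
D(y',\bar y)\le4\varepsilon\mu r^2,\qquad\|p'-p\|^2\le8\varepsilon r^2/\sigma_0 .
$$

Moreover,

$$
Ry'-R\bar y=-r\eta v-\mu'\big(W(p')-W(p)\big).
$$

For $x\in X_\delta$, Lemma 2.2(i), (8) and the bound $\mu\le C\eta$ now yield

$$
-r\eta\zeta\le cD+C\varepsilon\eta r^2+C(\sqrt\varepsilon+\eta)\,\eta\,|r|\,\|u\| .
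$$

Take $r=-2c\beta\zeta$. This is allowed, because $|r|\le2c\beta G\|u\|\le1/2$. Dividing by $c$, we get

$$
2\beta\eta\zeta^2\le D+C(\sqrt\varepsilon+\eta)\,\eta\|u\|^2 .
$$

Fix $\varepsilon$ and $\eta_0$ so small that this implies (9) for $\eta<\eta_0$, and that $\eta_0\le\min\{\bar\eta(\delta),\sigma/L^2,\frac12\mu_0\min_Xa\}$. By Lemma 3.3, $\eta$ is then $\delta$-stable.

**Step 2: few parameters are irregular.** Let $t\le\eta_0$ and $b:=t/\min_Xa$. Put $\widetilde M(s):=M(e^s)$, and let $Z$ be the set of $s<\ln b$ for which $e^s$ is not regular.

Each $s\in Z$ is an endpoint of a nondegenerate compact interval $J\subset(-\infty,\ln2b)$, of length at most $\ln2$, on which $\widetilde M$ increases by more than $\varepsilon|J|$. By Vitali's covering lemma, the fivefold dilates of a disjoint subfamily cover $Z$. Hence $Z$ has outer measure at most $5M(2b)/\varepsilon$, and it is empty if $M(2b)=0$. It therefore lies in an open set $O\subset(-\infty,\ln b)$ of measure at most $6M(2b)/\varepsilon$.

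**Step 3: passing from $\mu$ to $\eta$.** Put $\Lambda(s):=s+\ln a(p(e^s))$. By Step 1 and Lemma 3.5, $\ln\eta\in\Lambda(O)$ for every $\eta\in E\cap(0,t)$.

Since $|\mu'-\mu|/(\mu+\mu')\le\frac12|\ln\mu'-\ln\mu|$, (10) gives

$$
\|p(e^s)-p(e^{s'})\|^2\le\frac2{\sigma_0}|s-s'|\,|\widetilde M(s)-\widetilde M(s')| .
$$

Consequently,

$$
|\Lambda(s)-\Lambda(s')|\le C\big(|s-s'|+|\widetilde M(s)-\widetilde M(s')|\big).
$$

Summing the diameters of the images of the components of $O$, we obtain

$$
\ell\big(E\cap(0,t)\big)\le C\,M(2b). \tag{11}
$$

This proves (i).

The function $\Theta$ is $G$-Lipschitz on $X$, and $x^*$ minimizes it on $\operatorname{Fix}T$. Thus

$$
M(\mu)\le G\operatorname{dist}(p(\mu),\operatorname{Fix}T)+G^2\mu .
$$

Also $\|Tp(\mu)-p(\mu)\|=\|Tp(\mu)-Ty(\mu)\|\le G\mu$. An error bound therefore gives $M(\mu)=O(\mu^\gamma)$, and (ii) follows from (11).

In case (iii), $\widetilde M$ is definable in the real exponential field. It is bounded near $-\infty$, so its derivative tends to $0$ there by Proposition 2.1(4). Every small $\mu$ is then regular. ∎

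**Corollary 3.7.** *Assume (A1)–(A3).*

*(i) For a $\delta$-stable constant step size $\eta$, we have $\lim_n\theta_n-\theta^*\le\eta B/(2g(x^*))$.*

*(ii) Let $T$ be of projection type, or let $T$ be of proximal type with $f,g,T$ semialgebraic. If $\eta_n=(n+1)^{-\alpha}$ with $1/2<\alpha<1$, then $\theta_n-\theta^*\le O(n^{-(1-\alpha)})$.*

**Proof.** Putting $x=p_\eta$ in (6) gives

$$
\theta(p_\eta)-\theta^*\le\frac{\eta\|V(p_\eta)\|^2}{2g(x^*)}, \tag{12}
$$

which proves (i).

In (ii), all small step sizes are $\delta$-stable for one $\delta$. For two of them, (7) gives

$$
\|p_{\eta'}-p_\eta\|\le G|\eta-\eta'|+(1-\sigma\eta)\|p_{\eta'}-p_\eta\|,
$$

so $\|p_{\eta'}-p_\eta\|\le G|\eta-\eta'|/(\sigma\eta)$. By Lemma 3.2, the distances $d_n:=\|x^n-p_{\eta_n}\|$ satisfy

$$
d_{n+1}\le(1-\sigma\eta_n)d_n+\frac{G}{\sigma(n+1)}
$$

for large $n$. If $C_1\ge2G/\sigma^2$ and $(n+1)^{\alpha-1}\le\sigma/2$, this recursion preserves the bound $d_n\le C_1(n+1)^{\alpha-1}$. Hence $d_n=O(n^{\alpha-1})$. Since $\theta$ is Lipschitz on $X$ and $\alpha>1/2$, (12) proves (ii). ∎

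**Remark 3.8.** Theorem 3.4 applies to the feasible instances of the experiments in [1, Sections 5.1 and 5.2], for sufficiently small step sizes. Both use operators of projection type whose last factor projects onto a box.

The first experiment has a strongly convex numerator. In the second, $f(x)=\langle c,x\rangle+c_0$ with $c_0>0$, and $g(x)=a_0\prod_jx_j^{a_j}$ with $a_j>0$ and $\sum_ja_j=1$. Here

$$
\langle\nabla^2g(x)u,u\rangle=g(x)\Big[\Big(\sum_ja_j\frac{u_j}{x_j}\Big)^2-\sum_ja_j\frac{u_j^2}{x_j^2}\Big],
$$

which is negative unless $u$ is parallel to $x$. Since $\langle V(x),x\rangle=-c_0\ne0$ and $\theta^*>0$, (A3) holds.

## 4 Counterexamples

In Subsections 4.1–4.3 we use the following objective on $\mathbb R^2$:

$$
g(x)=1+11(x_1+x_2),\qquad f=g+\psi,\qquad\psi(x)=x_2+\tfrac12(x_1+x_2)^2+\tfrac12x_2^2 . \tag{13}
$$

The numerator is strongly convex, $\theta=1+\psi/g$, and $V=\nabla\psi-(\psi/g)\nabla g$. Hence

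$$
V(0)=e_2:=(0,1),\qquad H:=V'(0)=\begin{pmatrix}1&-10\\1&-9\end{pmatrix}.
$$

The eigenvalues of $H$ are $-4\pm\sqrt{15}$, both less than $-1/10$. Let $\langle\cdot,\cdot\rangle_*$ be an inner product in which two eigenvectors of $H$ are orthonormal.

In the coordinates $(d_2,\,5d_2-d_1)$, the map $d\mapsto-Hd$ has the entrywise positive matrix $\left(\begin{smallmatrix}4&1\\15&4\end{smallmatrix}\right)$. The nonnegative quadrant in these coordinates is the cone

$$
\mathcal K:=\{d\in\mathbb R^2:d_2\ge0,\ d_1\le5d_2\}.
$$

By the implicit function theorem, the equation $V_1(\xi(t),t)=0$ defines a smooth function $\xi(t)=10t+O(t^2)$ near $0$. Put

$$
w(t):=V_2(\xi(t),t)=1+t+O(t^2).
$$

Let $X:=[-12\bar r,12\bar r]\times[-\bar r,\bar r]$, with $\bar r\in(0,1)$ so small that the following hold for $x\in X$ and $|t|\le\bar r$.

- **(X1)** The values of $f$, $g$, $V_2$, $\partial_1V_1$ and $\partial_1V_2$ lie in $[1/2,2]$.
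- **(X2)** $|\xi(t)|\le11|t|$ and $w'(t)\ge1/2$.
- **(X3)** $\langle V'(x)d,d\rangle_*\le-\|d\|_*^2/10$ for all $d$.
- **(X4)** $-V'(x)\mathcal K\subset\mathcal K$.

By (X3), the gradient step is expansive:

$$
\|x-x'-\eta(V(x)-V(x'))\|_*\ge(1+\eta/10)\|x-x'\|_*\qquad(x,x'\in X). \tag{14}
$$

On $X_+:=\{x\in X:x_2\ge0\}$ we have $\psi\ge0$. Thus $x^*=0$ and $\theta^*=1$ whenever $0\in\operatorname{Fix}T\subset X_+$.

### 4.1 Prescribed Exceptional Sets

The next theorem is the converse of Theorem 3.6(i) and (ii).

**Theorem 4.1.** *Let $E\subset(0,1)$ be measurable with $\ell(E)<\infty$, and consider the objective (13). There are $\eta_0>0$ and a proximal map $T$ with image in $X$ and $\operatorname{Fix}T=X_+$ that have the following property. For every $\eta\in E\cap(0,\eta_0)$, the map $F_\eta$ has a unique fixed point $p_\eta$, and every FSSM sequence with constant step size $\eta$ and $x^1\in X\setminus\{p_\eta\}$ satisfies*

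$$
\inf_n\|x^{n+1}-x^n\|>0 .
$$

*If $\ell(E\cap(0,t))=O(t^\gamma)$ with $\gamma\in(0,1]$, then $T$ has an error bound with exponent $\gamma$.*

**Proof.** We arrange that, for the prescribed step sizes, $T$ acts as a translation near the relevant point. It then cannot offset (14).

**Step 1: an operator for each open set.** Let $O\subset(0,1/2)$ be open with $\ell(O)\le-\ln w(-\bar r)$. For $s\ge0$, define

$$
h(s):=\ell(O\cap(0,s)),\qquad t(s):=w^{-1}\big(e^{-h(s)}\big)\in[-\bar r,0],\qquad\lambda(s):=se^{-h(s)}=s\,w(t(s)).
$$

These functions are continuous, and $t$ is nonincreasing. Since $h(s')-h(s)\le\ln(s'/s)$ for $0<s<s'$, the function $\lambda$ is nondecreasing. It tends to infinity, and $t$ and $\lambda$ are never both constant on an interval. Hence $t-\lambda$ is a decreasing bijection from $[0,\infty)$ onto $(-\infty,0]$.

Define $\tau:\mathbb R\to[-\bar r,\bar r]$ by

$$
\tau\big(t(s)-\lambda(s)\big):=t(s)\quad(s\ge0),\qquad\tau(z):=\min\{z,\bar r\}\quad(z\ge0).
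$$

Both $\tau$ and $\mathrm{Id}-\tau$ are nondecreasing. By Proposition 2.1(1),

$$
T_O(y):=\big(P_{[-12\bar r,12\bar r]}\,y_1,\ \tau(y_2)\big)
$$

is a proximal map, where $P$ denotes the metric projection. Its image lies in $X$, and its fixed-point set is $X_+$.

**Step 2: the fixed point.** Let $\eta\le1/2$ and $x\in X$. By (X1), the number $x_1-\eta V_1(x)$ lies between $x_1$ and $\xi(x_2)$. Therefore

$$
F_\eta x=\big(x_1-\eta V_1(x),\ \tau(x_2-\eta V_2(x))\big). \tag{15}
$$

At a fixed point, $x_1=\xi(x_2)$, and $\tau$ increases its argument by $\eta w(x_2)>0$. So $x_2=t(s)$ and $\lambda(s)=\eta w(t(s))$ for some $s$, which forces $s=\eta$. The unique fixed point is thus

$$
p_\eta=\big(\xi(t(\eta)),t(\eta)\big).
$$

Now let $\eta\in O$. Near $\eta$, the function $\lambda$ is constant and $t$ is strictly decreasing. Hence $\tau(z)=z+\lambda(\eta)$ near $z=t(\eta)-\lambda(\eta)$. For $x$ near $p_\eta$ this gives

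$$
F_\eta x-p_\eta=x-p_\eta-\eta\big(V(x)-V(p_\eta)\big). \tag{16}
$$

Since $\tau$ is monotone, it takes the value $t(\eta)$ only once. By (14), $\mathrm{Id}-\eta V$ is injective on $X$. Thus $F_\eta^{-1}(p_\eta)=\{p_\eta\}$. By (14) and (16), Lemma 2.3 applies.

**Step 3: the choice of $O$.** Take an open set $O'\subset(0,1)$ containing $E$ with $\int_{O'\setminus E}s^{-2}\,ds\le1$. Then

$$
\ell(O'\cap(0,s))\le\ell(E\cap(0,s))+s .
$$

For small $\eta_0$, the set $O:=O'\cap(0,\eta_0)$ is admissible in Step 1. Take $T=T_O$.

Under the last hypothesis of the theorem, $h(s)\le Cs^\gamma$ for all $s$. Let $x\in X$ with $x_2=t(s)-\lambda(s)<0$. Then $\|Tx-x\|=\lambda(s)\in[s/2,\bar r]$. By (X2),

$$
\operatorname{dist}(x,X_+)=|t(s)|+\lambda(s)\le2h(s)+\lambda(s).
$$

This gives the error bound. ∎

For example, $E=\mathbb Q\cap(0,1)$ yields a proximal map with a linear error bound for which every small rational step size fails.

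### 4.2 Absence of a Last-Iterate Rate

The oscillations can also be made large in terms of the objective.

**Theorem 4.2.** *Let $0<\alpha<1$, and let $\Gamma:(0,1]\to(0,\infty)$ be nondecreasing with $\Gamma(0+)=0$. For the objective (13), there is a proximal map $T$ with image in $X$ and $\operatorname{Fix}T=X_+$ such that the following hold.*

*(i) There are open intervals of step sizes, accumulating at $0$, such that for each constant step size $\eta$ in these intervals and each $x^1\in X\setminus\{p_\eta\}$,*

$$
\limsup_n\theta_n-\theta^*\ge\Gamma(\eta).
$$

*(ii) For $\eta_n=(n+1)^{-\alpha}$ and each $x^1\in X$, we have $\theta_n-\theta^*\ge\Gamma(\eta_n)$ for infinitely many $n$.*

**Proof.** **Step 1: the operator.** Take a small $r_1>0$ and put $r_{j+1}:=r_j^3$. Choose integers $N_j$ with $N_{j+1}/N_j\to\infty$, growing so fast that $b_j:=\frac12\big(N_j^{-\alpha}+(N_j+1)^{-\alpha}\big)$ satisfies

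$$
b_j\le r_j^3,\qquad\Gamma(b_j)\le r_j^2,\qquad b_{j+1}\le b_j/16 .
$$

Let $I_j:=(b_je^{-r_j},b_j)$ and $O:=\bigcup_jI_j$. Take $T=T_O$ from the preceding proof, and put

$$
t_j:=t(b_j),\qquad\lambda_j:=\lambda(b_j)=b_jw(t_j)\in[b_j/2,b_j],\qquad\Sigma_j:=\{x\in X:x_2=t_j\}.
$$

Since $h(b_j)=\sum_{i\ge j}r_i$, as $j\to\infty$ we have

$$
t_j=-(1+o(1))r_j,\qquad\xi(t_j)=-(10+o(1))r_j,\qquad t_{j+1}=O(r_j^3). \tag{17}
$$

From now on $j$ is large. By construction,

$$
\tau(z)=t_j\ \text{ on }[t_j-\lambda_{j-1},\,t_j-\lambda_j],\qquad\tau(z)=z+\lambda_j\ \text{ on }[t_j-\lambda_j,\,t_{j+1}-\lambda_j].
$$

The function $\tau-\mathrm{Id}$ is nonincreasing, and $1/2\le V_2\le2$. Hence the point $x^+=F_\eta x$ satisfies:

- **(a)** If $4\eta\le\lambda_{j-1}$ and $x_2^+<t_j$, then $x_2^+\ge x_2+2\eta$.
- **(b)** If $\eta\ge4\lambda_j$ and $x_2^+>t_j$, then $x_2^+\le x_2-\eta/4$.

**Step 2: crossing from $\Sigma_j$ to $\Sigma_{j+1}$.** Suppose that, from an index $n_0$ on, the step sizes are nonincreasing, nonsummable and at most $1/2$. Put

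$$
d^n:=(\lambda_j/\eta_n)e_2-V(x^n).
$$

Assume that

$$
x^{n_0}\in\Sigma_j,\qquad x_1^{n_0}\le\xi(t_j)+2r_j,\qquad d^{n_0}\in\mathcal K,\qquad d_2^{n_0}>0. \tag{18}
$$

We claim that some $n\ge n_0$ satisfies $\theta_n-\theta^*\ge r_j^2$ and $x_2^{n+1}\ge t_{j+1}$.

As long as $t_j\le x_2^n+\eta_nd_2^n<t_{j+1}$, (15) gives $x^{n+1}=x^n+\eta_nd^n$. Hence

$$
d^{n+1}-d^n=\lambda_j\Big(\frac1{\eta_{n+1}}-\frac1{\eta_n}\Big)e_2-\eta_n\int_0^1V'(x^n+s\eta_nd^n)\,d^n\,ds. \tag{19}
$$

By (X4), the right side lies in $\mathcal K$ whenever $d^n$ does. By induction, $d^n\in\mathcal K$ and $d_2^n\ge d_2^{n_0}>0$ during this phase. There is therefore a first $n$ with $x_2^n+\eta_nd_2^n\ge t_{j+1}$.

For this $n$ we have $x_2^{n+1}\ge t_{j+1}$ and $x^n-x^{n_0}\in\mathcal K$. By (17),

$$
-O(r_j^3)=t_{j+1}-\lambda_j\le x_2^n\le0,\qquad x_1^n\le\xi(t_j)+2r_j+5|t_j|=-(3+o(1))r_j .
$$

Thus $\psi(x^n)\ge(9/2+o(1))r_j^2$. Since $g\le2$, the claim follows.

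To verify (18) below, we record the form of $d^n$ on $\Sigma_j$. If $x^n\in\Sigma_j$, put $\Delta_n:=x_1^n-\xi(t_j)$. By (X1), there are $c_1,c_2\in[1/2,2]$ with

$$
d_1^n=-c_1\Delta_n,\qquad d_2^n=\nu_n-c_2\Delta_n,\qquad\nu_n:=w(t_j)\Big(\frac{b_j}{\eta_n}-1\Big). \tag{20}
$$

**Step 3: proof of (i).** Let $\eta_n=\eta\in I_j$ and $x^1\ne p_\eta$. By (a) for $j$ and (b) for $j+1$, the sequence eventually stays in the strip $t_j\le x_2\le t_{j+1}$.

Suppose that it eventually avoids both boundary lines. Then (16) holds at all late steps, and (14) and boundedness force $x^n=p_\eta$. This is impossible, because $F_\eta^{-1}(p_\eta)=\{p_\eta\}$. Nor can the sequence stay on one boundary line, since by (15) it would converge to a second fixed point. So it departs from $\Sigma_j$ or $\Sigma_{j+1}$ infinitely often.

At a departure from $\Sigma_j$ we have $d_2^n>0$. Also $0<\nu_n\le r_j$, because $w(t_j)\le e^{-r_j}$. Hence (20) gives $\Delta_n\le2r_j$. If $\Delta_n\ge0$, then $d_1^n\le0$. If $\Delta_n<0$, then $d_1^n\le2|\Delta_n|\le4d_2^n$. In both cases (18) holds. The gap then reaches $r_j^2\ge\Gamma(\eta)$, and the sequence arrives on $\Sigma_{j+1}$.

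At a departure from $\Sigma_{j+1}$ we have $d_2^n<0$. Formula (20) holds with $\xi(t_{j+1})$ in place of $\xi(t_j)$ and with the negative number $\lambda_j/\eta-w(t_{j+1})$ in place of $\nu_n$. The same two cases, with signs reversed, give $-d^n\in\mathcal K$. The first term in (19) vanishes for a constant step size. So $-d^n$ stays in $\mathcal K$ and $d_2^n$ does not increase until the sequence reaches $\Sigma_j$.

There are thus infinitely many departures from $\Sigma_j$, which proves (i).

**Step 4: proof of (ii).** Put $N:=N_j$ and $c_0:=4^{-1/\alpha}$. The step-size condition in (b) holds for $n+1\le c_0N$. The one in (a) holds for $n\ge c_0N/4$, because $N_j/N_{j-1}\to\infty$.

The step sizes with indices between $c_0N/4$ and $c_0N/2$ have a sum of order $N^{1-\alpha}$. Since $X$ is bounded, (a) and (b) force $x^n\in\Sigma_j$ for $c_0N/2\le n\le c_0N$. On $\Sigma_j$ we have $|\Delta_{n+1}|\le(1-\eta_n/2)|\Delta_n|$. Hence $|\Delta_n|\le N^{-2}$ at $n=\lfloor c_0N\rfloor$.

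Recall that $b_j=(\eta_{N-1}+\eta_N)/2$. There is thus $c_3>0$, independent of $j$, such that

$$
\nu_n\le-c_3/N\quad(n<N),\qquad\nu_N\ge c_3/N .
$$

By (20), (a) and induction, $d_2^n<0$ for $\lfloor c_0N\rfloor\le n<N$, and the sequence stays on $\Sigma_j$ with $|\Delta_n|\le N^{-2}$ up to $n=N$. At $n_0=N$, (20) gives (18). By Step 2, some $n\ge N_j$ satisfies

$$
\theta_n-\theta^*\ge r_j^2\ge\Gamma(b_j)\ge\Gamma(\eta_n).
$$

This holds for every large $j$, which proves (ii). ∎

### 4.3 A Firmly Nonexpansive Operator

For resolvents of general monotone operators, no analogue of Theorem 3.6(i) or (iii) holds. The operator below acts almost as a rotation near the relevant points, and so provides too little damping.

**Theorem 4.3.** *For the objective (13), there are $\eta_0>0$ and a semialgebraic firmly nonexpansive operator $T$ with image in $X$ that have the following property. For every $\eta\in(0,\eta_0)$, the map $F_\eta$ has a unique fixed point $p_\eta$, and every FSSM sequence with constant step size $\eta$ and $x^1\in X\setminus\{p_\eta\}$ satisfies $\inf_n\|x^{n+1}-x^n\|>0$.*

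**Proof.** **Step 1: the operator.** On $\Omega:=\{x:x_1\ge0,\ x_2\ge-2x_1^2\}$, define

$$
A_0(x):=\big(2x_1^3+2x_1x_2,\ -x_1^2\big).
$$

For $x,x'\in\Omega$, expanding gives

$$
\langle A_0x-A_0x',x-x'\rangle=(x_1-x_1')^2\big(2x_1^2+2x_1x_1'+2x_1'^2+x_2+x_2'\big)\ge0 .
$$

The map $x+A_0x\mapsto x-A_0x$, for $x\in\Omega$, is therefore well defined and nonexpansive. By Proposition 2.1(3) and (2), $A_0$ has a semialgebraic maximally monotone extension $A_1$. Put

$$
A:=A_1+N_X,\qquad T:=(\mathrm{Id}+A)^{-1}.
$$

Then $T$ is semialgebraic and firmly nonexpansive, its image lies in $X$, and $T0=0$.

Let $x$ be interior to $\Omega$ and let $x'\in A_1x$. For every direction $d$ and small $s>0$, we have $\langle A_0(x+sd)-x',d\rangle\ge0$. Letting $s\to0$ gives $x'=A_0x$. Thus $A=A_0$ on the interior of $\Omega\cap X$.

**Step 2: the fixed points.** A point $q\in X$ is fixed by $F_\eta$ exactly when $-\eta V(q)\in Aq$. We seek $q=(s,s^2z)$ with $s>0$. The equation $A_0q+\eta V(q)=0$ becomes

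$$
\eta=\frac{s^2}{V_2(q)},\qquad2+2z+\frac{V_1(s,s^2z)}{s\,V_2(s,s^2z)}=0 .
$$

The last quotient extends analytically to $s=0$, with value $1$ for every $z$. The implicit function theorem gives a smooth solution $z(s)=-3/2+O(s)$.

For $s$ in a small interval $(0,s_0)$, the resulting point $q(s)$ is interior to $\Omega\cap X$. It is a fixed point of $F_{\eta(s)}$, where $\eta(s)=s^2+O(s^3)$ is strictly increasing.

Assumptions (A1)–(A3) hold, so Lemma 3.5 applies. The continuous function $\mu(s):=\eta(s)/a(q(s))$ takes every small positive value on $(0,s_0)$. Let $p$ be any fixed point of $F_\eta$ with $\eta$ small, and choose $s$ with $\mu(s)=\eta/a(p)$. Then

$$
p=p(\mu(s))=q(s),
$$

and hence $\eta=\eta(s)$. This determines $s$, so the fixed point is unique.

**Step 3: repulsion.** Near $q=q(s)$, the map $F_\eta$ is smooth, with Jacobian

$$
J=\big(I+A_0'(q)\big)^{-1}\big(I-\eta V'(q)\big),\qquad A_0'(q)=\begin{pmatrix}3s^2+O(s^3)&2s\\-2s&0\end{pmatrix}.
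$$

Its eigenvalues are $1\pm2is+O(s^2)$, so they are not real. Since $\operatorname{tr}H=-8$,

$$
\det J=\frac{1+8s^2+O(s^3)}{1+7s^2+O(s^3)}>1
$$

for small $s$. In a suitable norm, $J$ multiplies all lengths by $\sqrt{\det J}>1$. In that norm, $F_\eta$ increases the distance to $q$ near $q$.

Finally, $T^{-1}(q)=\{q+A_0q\}$, and $\mathrm{Id}-\eta V$ is injective on $X$ by (14). Hence $F_\eta^{-1}(q)=\{q\}$, and Lemma 2.3 completes the proof. ∎

### 4.4 A Ratio of Affine Functions and Two Projections

Our last example shows that uniqueness of the solution cannot replace (A3) in Theorem 3.4. Write points of $\mathbb R^3$ as $(x,h)$ with $x\in\mathbb R^2$, and put $\mathbf 1:=(1,1)$.

**Theorem 4.4.** *Let $g(x,h)=1-4(x_1+x_2)$ and $f=g+h$. There are closed convex sets $C_1,C_2\subset\mathbb R^3$ with $C_1\cap C_2=\{0\}$ such that (A1) and (A2) hold for $T=P_{C_2}P_{C_1}$ and $X=C_2$, and such that for every constant step size $\eta>0$ some FSSM sequence satisfies $\inf_n\|x^{n+1}-x^n\|>0$.*

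**Proof.** **Step 1: a planar field.** Put $u:=x-(0,1)$. For small $\varrho>0$, consider the convex function

$$
\phi_0(x):=1+2(u_1+u_2)+\tfrac12(u_1+u_2)^2+\tfrac12u_2^2+\frac5{4\varrho^2}\|u\|^4
$$

and the field

$$
Z(x):=2x_2^2\mathbf 1-\nabla\phi_0(x)=H_1u-\frac5{\varrho^2}\|u\|^2u+2u_2^2\mathbf 1,\qquad H_1:=\begin{pmatrix}-1&3\\-1&2\end{pmatrix}.
$$

The form $Q(u):=u_1^2-3u_1u_2+3u_2^2$ is positive definite, and

$$
\det(u,H_1u)=-Q(u),\qquad\langle\nabla Q(u),H_1u\rangle=Q(u),\qquad\|H_1\|<4 .
$$

For small $\varrho$, it follows that $\det(u,Z)\ne0$ when $0<\|u\|\le\varrho$, and that $\langle u,Z\rangle<0$ when $\|u\|=\varrho$. Once $\varrho$ is fixed, we also have $\langle\nabla Q,Z\rangle>0$ on a small ellipse $\{Q=\varepsilon_0\}$. Thus $Z$ has no zero on the annulus

$$
\mathcal A:=\{x:\|u\|\le\varrho,\ Q(u)\ge\varepsilon_0\},
$$

and it points strictly inward along both boundary curves.

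**Step 2: repeating the field at small scales.** On the disc $U:=\{x:\|u\|\le2\varrho\}$ we have $\phi_0=1+O(\varrho)$ and $\nabla\phi_0=(2,2)+O(\varrho)$. Let $\phi_1$ be the supremum of the tangent affine functions of $\phi_0$ at points of $U$. For small $\varrho$, the function $\phi_1$ is convex and $3$-Lipschitz, and $\phi_1(0)\le-1/2$. On $U$ we have $\phi_1=\phi_0\ge1/2$ and $\|x\|\le2$.

With $\epsilon_j:=20^{-j}$, define

$$
\phi(x):=\|x\|^4+\sup_{j\ge0}\ \epsilon_j^3\,\phi_1(x/\epsilon_j).
$$

The $j$th term is at most $3\epsilon_j^2\|x\|$ and tends to zero. So $\phi$ is finite and convex, $\phi(0)=0$, and $\phi>0$ elsewhere.

On $\epsilon_jU$, the $j$th term is at least $\epsilon_j^3/2$. The earlier terms are negative there, and the later ones are at most $6\epsilon_j^3/400$. Therefore

$$
\phi(\epsilon_j\tilde x)=\epsilon_j^3\phi_0(\tilde x)+\epsilon_j^4\|\tilde x\|^4\qquad(\tilde x\in U). \tag{21}
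$$

Set

$$
C_1:=\{(x,h):h\ge\phi(x)\},\qquad C_2:=\{(x,h):h\le-x_2^2/2,\ \|(x,h)\|\le1/10\}.
$$

These sets meet only at $0$, and $f,g>0$ on $C_2$.

**Step 3: one iteration.** Fix $\eta>0$, and let $\epsilon=\epsilon_j$ with $j$ large. Start at $(x,-x_2^2/2)$, where $x=\epsilon\tilde x$ and $\tilde x\in\mathcal A$. The error terms below may depend on $\eta$ but are uniform in $\tilde x$.

Since $V=(4h\mathbf 1/g,\,1)$, the gradient step leads to $(x',h')$ with

$$
x'=x+2\eta\epsilon^2\tilde x_2^2\mathbf 1+O(\epsilon^3),\qquad h'=-\eta+O(\epsilon^2).
$$

The projection of this point onto $C_1$ is $(z,\phi(z))$, where $z=\operatorname{prox}_{\nu\phi}x'$ and $\nu=\phi(z)-h'>0$.

Since $0\le\phi(z)\le\phi(x')=O(\epsilon^3)$, we have $\nu=\eta+O(\epsilon^2)$. Monotonicity of $\partial\phi$ gives $\|z-x'\|\le\nu\|\nabla\phi(x')\|=O(\epsilon^2)$. So $z$ is interior to $\epsilon U$, and (21) yields

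$$
z=x'-\nu\nabla\phi(z)=x+\eta\epsilon^2Z(\tilde x)+O(\epsilon^3).
$$

The point $(z,\phi(z))$ lies outside $\{h\le-x_2^2/2\}$, at distance $O(\epsilon^2)$. Its projection onto that set is a boundary point $(x^+,-(x_2^+)^2/2)$ of norm $O(\epsilon)$, and so is also its projection onto $C_2$. The normal direction there is $(0,x_2^+,1)$, whence $x^+-z=O(\epsilon^3)$. Altogether,

$$
x^+/\epsilon=\tilde x+\eta\epsilon Z(\tilde x)+O(\epsilon^2).
$$

Consider the functions $\varrho^2-\|u\|^2$ and $Q(u)-\varepsilon_0$ that define $\mathcal A$. For small $\epsilon$, this map increases each of them in a fixed neighborhood of its zero set and changes it by $O(\epsilon)$ elsewhere. It therefore maps $\mathcal A$ into itself. It also moves each point by at least $\frac12\eta\epsilon\min_{\mathcal A}\|Z\|>0$. This proves the theorem. ∎

## 5 Concluding Remarks

Under (A1)–(A3), the set of small constant step sizes for which the FSSM fails is empty for operators of projection type. For operators of proximal type, its size is restricted exactly by the finiteness of its logarithmic measure. For firmly nonexpansive operators, it can be a whole interval $(0,\eta_0)$.

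The bound (2) and the limiting form of (1) extend to the last iterate in the projection case. For general proximal maps they have no last-iterate version at any rate. All our counterexamples satisfy the standing assumptions of [1] and generate bounded sequences.

Three questions remain open.

1. Our threshold $\eta_0$ comes from a compactness argument, so we do not certify the particular step sizes used in the experiments of [1]. An explicit threshold would be useful.
2. The sets in Theorem 4.4 are curved. The case of a ratio of affine functions with projections onto half-spaces is not settled here.
3. Theorem 4.2 imposes no error bound on $T$. We have not determined the best last-iterate rate for proximal maps with a prescribed error-bound exponent.
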